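# A SHORT PROOF OF RALPH'S CONVERGENCE THEOREM FOR PATH SEARCH DAMPED NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

Ralph's theorem concerns a continuous map between Banach spaces that has, on a level set of the residual, uniform first-order approximations with uniformly Lipschitz local inverses and a continuation property. It says that Newton's method, damped by a nonmonotone path search and started in that level set, is well defined and converges Q-superlinearly to a zero. The rate is Q-quadratic when the approximation error at the zero is of second order.

We give a short, self-contained proof under the same hypotheses. Each Newton path is examined at the first point where the descent test or the path itself gives out. One estimate at that point bounds the path lengths from below and shows that full steps are eventually taken.

**1. Introduction.** This paper gives a simpler proof of the main result, Theorem 9, of Ralph (1994). The problem is to solve

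$$f(x)=0,\qquad x\in X,$$

where $f:X\to Y$ is continuous but need not be differentiable. At the iterate $x^k$, the function $f$ is replaced by an approximation $A_k$, which need not be affine. The Newton direction is replaced by a path $p^k$ that starts at $x^k$ and satisfies

$$A_k(p^k(t))=(1-t)f(x^k).$$

The next iterate is $p^k(t_k)$, where the path length $t_k$ is chosen by a descent test. The user may abandon the path at a time $T_k<1$, provided the test fails there or $A_k$ is not locally invertible there. The substance of the theorem is that none of these freedoms can make the steps too short.

Ralph's proof works forward from $t=0$. It first shrinks the neighborhoods on which the approximations are invertible to open sets. A path lifting lemma, with a uniqueness assertion, then identifies an initial piece of $p^k$ with a curve given by the local inverse of $A_k$. The descent test is verified on an explicit interval. Finally $T_k$ is bounded below, according to the reason the path was abandoned, and this leads to a bound for $t_k$.

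We start instead from the time $s_k$ up to which the descent test holds without interruption. This number is already part of the step length rule, which guarantees $t_k\ge\tau s_k$ for a fixed $\tau>0$. The point $p^k(s_k)$ automatically lies in the level set, so the uniform error bound applies to it. From this we obtain a constant $\gamma>0$ such that

$$s_k\|f(x^k)\|\le\gamma\quad\Longrightarrow\quad s_k=T_k=t_k=1 .$$

This implication replaces all the steps just listed. We need no change of neighborhoods, no uniqueness of lifted paths, no formula for $p^k$, and no separate bound on $T_k$.

We turn to related work. The underlying local method is Robinson's (1994), and the nonmonotone test comes from Grippo, Lampariello and Lucidi (1986). Path searches were developed further by Dirkse and Ferris (1995) for the PATH solver, and are treated in finite dimensions by Facchinei and Pang (2003, §8.1). To our knowledge these accounts follow the plan of Ralph's proof, which is the only one we have compared with ours in detail. Bütikofer (2008) uses a path search to globalize a different Newton method, due to Kummer.

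Several ingredients of our proof are old. Looking at the first step length at which descent fails, or at which a ray leaves a level set, is a standard device for smooth line searches; see Ortega and Rheinboldt (1970, §14.2) and Boyd and Vandenberghe (2004, §10.3.3). A residual threshold below which full steps are taken appears in the latter book and in Polyak and Tremba (2017). The existence of a path comes from the usual maximal continuation argument; compare Rheinboldt (1969). The passage from step length bounds to rates of convergence is Ralph's. Our contribution is to use the first-failure device in place of his analysis of the lifted path.

The remaining sections are:

§2. Notation and preliminary results.

§3. Motivation: A rejected step for a smooth equation.

§4. Convergence of path search damped Newton's method.

Remarks at the end of §4 record two conventions and correct an exponent in the original statement of the linear rate.

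**2. Notation and preliminary results.** Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $\mathbb B_X$ and $\mathbb B_Y$, and $f:X\to Y$. A map $A:X\to Y$ is *continuously invertible near* $u$ if it maps some neighborhood of $u$ bijectively onto a neighborhood of $A(u)$, with continuous inverse. We do not assume that $A$ itself is continuous.

**Definition 1.** A *first-order approximation* of $f$ at $x$ is a map $A:X\to Y$ with $A(x)=f(x)$ and $\|A(u)-f(u)\|=o(\|u-x\|)$ as $u\to x$.

A *uniform first-order approximation* of $f$ on $X_0\subset X$ assigns to each $x\in X_0$ a first-order approximation $\mathcal A(x)$ of $f$ at $x$, in such a way that

$$\|\mathcal A(x)(u)-f(u)\|\le\Delta(\|u-x\|)\qquad\text{for all distinct }x,u\in X_0, \tag{1}$$

where $\Delta:(0,\infty)\to[0,\infty]$ satisfies $\Delta(t)/t\to0$ as $t\downarrow0$.

Note that (1) is available only when both points lie in $X_0$.

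**Definition 2.** Let $A:X\to Y$ and $x\in X$. A *Newton path* of $A$ from $x$ is a continuous map $p:I\to X$, defined on an interval $I$ with $0\in I\subset[0,1]$, such that

$$p(0)=x,\qquad A(p(t))=(1-t)A(x)\quad\forall t\in I. \tag{P}$$

The path is *regular* if $A$ is continuously invertible near $p(t)$ for every $t\in I$. We say that $A$ has the *continuation property* at $x$ if every regular Newton path from $x$ with domain $[0,T)$, $0<T\le1$, extends to a Newton path on $[0,T]$.

The following lemma serves only to show that the algorithm has a path to use.

**Lemma 3.** *Suppose $A$ is continuously invertible near $x$ and has the continuation property at $x$. Then there is a Newton path $p:[0,T]\to X$ from $x$ such that either $T=1$ or $A$ is not continuously invertible near $p(T)$.*

PROOF. Order the regular Newton paths from $x$ by extension. There is one with domain $\{0\}$, and the union of a chain of them is again one. By Zorn's lemma there is a maximal one, $p:I\to X$. Let $T=\sup I$.

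If $T\notin I$, extend $p$ to $[0,T]$ by the continuation property. By maximality, $A$ is not continuously invertible near $p(T)$.

If $T\in I$, then $T=1$. Otherwise, let $g:V\to U$ be a continuous local inverse of $A$ near $p(T)$. For $t\ge T$ close to $T$, the point $(1-t)A(x)$ is interior to $V$ and its image under $g$ is interior to $U$. So $t\mapsto g((1-t)A(x))$ prolongs $p$ as a regular Newton path, contrary to maximality. □

**3. Motivation: A rejected step for a smooth equation.** This section recalls a classical calculation and is not used in the proof. Suppose $\nabla f$ is Lipschitz of modulus $K>0$, $\|\nabla f(x)^{-1}\|\le L$, and $r=\|f(x)\|>0$. Along the segment $p(t)=x-t\nabla f(x)^{-1}f(x)$ we have $\|p(t)-x\|\le Ltr$, and therefore

$$\|f(p(t))\|\le(1-t)r+\tfrac12K(Ltr)^2,\qquad 0\le t\le1 .$$

Let $\sigma\in(0,1)$. If the test $\|f(p(t))\|<(1-\sigma t)r$ fails at some $t=s\in(0,1]$, it follows that $sr\ge2(1-\sigma)/(KL^2)$. Thus one rejected point yields a lower bound on $sr$.

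In Ralph's setting there are three further obstacles: the bound on $\|p(t)-x\|$ is only local, the error bound holds only in a level set, and the path may end early. The intermediate value theorem removes the first. Taking $s$ to be the first time at which the test or the path gives out removes the other two.

**4. Convergence of path search damped Newton's method.** Fix $\sigma,\tau\in(0,1)$ and an integer $M\ge1$. Given iterates $x^0,\dots,x^k$, write

$$A_k=\mathcal A(x^k),\qquad r_k=\|f(x^k)\|,\qquad R_k=\max\{r_j\mid \max\{0,k+1-M\}\le j\le k\}.$$

Let $p^k:[0,T_k]\to X$ be a Newton path of $A_k$ from $x^k$. Call $t\in[0,T_k]$ *acceptable* if $t=0$ or

$$\|f(p^k(t))\|<(1-\sigma t)R_k, \tag{NmD}$$

and put

$$s_k=\sup\{S\in[0,T_k]\mid\text{every }t\in[0,S]\text{ is acceptable}\}.$$

**Path search damped Newton's method** (Ralph 1994). Start from $x^0$ and repeat the following for $k=0,1,\dots$, stopping if $r_k=0$.

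(a) Choose any Newton path $p^k:[0,T_k]\to X$ of $A_k$ from $x^k$ such that $T_k=1$, or $T_k$ is not acceptable, or $A_k$ is not continuously invertible near $p^k(T_k)$.

(b) If $T_k$ is acceptable, let $t_k=T_k$. Otherwise choose any acceptable $t_k\in[\tau s_k,T_k]$.

(c) Set $x^{k+1}=p^k(t_k)$.

**Theorem 4** (Ralph 1994, Theorem 9). *Let $f:X\to Y$ be continuous, $\alpha_0>0$, and $X_0=\{x\in X\mid\|f(x)\|\le\alpha_0\}$. Assume the following.*

(H1) *$\mathcal A$ is a uniform first-order approximation of $f$ on $X_0$.*

(H2) *There are $\delta,\epsilon,L>0$ such that, for each $x\in X_0$, $\mathcal A(x)$ maps a set $U_x\supset x+\delta\mathbb B_X$ bijectively onto a set $V_x\supset f(x)+\epsilon\mathbb B_Y$, with an inverse that is Lipschitz of modulus $L$.*

(H3) *For each $x\in X_0$, $\mathcal A(x)$ has the continuation property at $x$.*

*Then the method is well defined from every $x^0\in X_0$. There is $\rho\in(0,1)$ such that, whatever choices are made in* (a) *and* (b), *every iterate $x^k$ with $k\ge1$ satisfies*

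$$r_k\le\rho^MR_{k-1}\le\rho^kr_0. \tag{2}$$

*Unless the method stops at a zero of $f$, the iterates converge Q-superlinearly to a zero $x^*$ of $f$. If moreover $\|\mathcal A(x)(x^*)-f(x^*)\|\le c\|x-x^*\|^2$ for some $c>0$ and all $x$ near $x^*$, then for all large $k$,*

$$\|x^{k+1}-x^*\|\le cL\|x^k-x^*\|^2 .$$

PROOF. By (H1) we can choose $\gamma>0$, smaller than each of $\alpha_0$, $\epsilon$ and $\delta/L$, such that

$$\|\mathcal A(x)(u)-f(u)\|\le\frac{1-\sigma}{2L}\|u-x\|\qquad\text{whenever }x,u\in X_0,\ \|u-x\|\le L\gamma. \tag{3}$$

*The method is well defined.* Suppose $x^0,\dots,x^k\in X_0$ and $r_k>0$. Then $r_k\le R_k\le\alpha_0$, so $p^k(t)\in X_0$ for every acceptable $t$. Lemma 3 supplies a path for (a). For any such path, $\tau s_k$ is acceptable, so (b) can be carried out. Every permitted $t_k$ is acceptable and at least $\tau s_k$. Hence $x^{k+1}\in X_0$ and

$$r_{k+1}\le(1-\sigma\tau s_k)R_k. \tag{4}$$

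*Claim. If $s_kr_k\le\gamma$, then $s_k=T_k=t_k=1$ and $\|x^{k+1}-x^k\|\le Lr_k$.*

We drop the index $k$ from $x^k,A_k,p^k,r_k,s_k,T_k$. For $t\in[0,T]$ with $tr\le\gamma$ we have

$$\|p(t)-x\|\le L\|A(p(t))-A(x)\|=Ltr<\delta. \tag{5}$$

Indeed, (H2) gives (5) at each such $t$ for which $\|p(t)-x\|\le\delta$. So on this interval the continuous function $\|p(t)-x\|$, which starts at $0$, never takes the value $\delta$, and must stay below it.

In particular $p(s)$ is interior to $U_x$. Also $A(p(s))$ is interior to $V_x$, since its distance from $f(x)$ is $sr<\epsilon$. Thus $A$ is continuously invertible near $p(s)$.

Next consider the continuous function

$$e(t)=\|f(p(t))-A(p(t))\|=\|f(p(t))-(1-t)f(x)\|.$$

Since $\|f(p(t))\|\le(1-t)r+e(t)$ and $r\le R_k$, a time $t>0$ is acceptable whenever

$$e(t)<(1-\sigma)tr. \tag{6}$$

This inequality holds for all $t\in(0,T]$ close enough to $s$, for the following reasons.

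- If $s=0$, then $e(t)=o(t)$ by (5), because $A$ is a first-order approximation of $f$ at $x$.
- If $s>0$, then every $t<s$ is acceptable, so $p(s)$ belongs to the closed set $X_0$. Now (3) and (5) give $e(s)\le\frac12(1-\sigma)sr$, and (6) holds near $s$ by continuity.

So all times in $[0,T]$ that are below $s$ or close to $s$ are acceptable. By the definition of $s$, this forces $s=T$, with $T$ acceptable. Two of the three alternatives in (a) are now excluded, so $T=1$. Then (b) gives $t_k=1$, and (5) at $t=1$ completes the proof of the claim.

*Linear rate.* By the claim, either $s_k=1$ or $s_k>\gamma/r_k$. In both cases $s_k\ge\gamma/\alpha_0$. Define $\rho\in(0,1)$ by $\rho^M=1-\sigma\tau\gamma/\alpha_0$, so that (4) gives $r_{k+1}\le\rho^MR_k$. If $r_j\le\rho^jr_0$ for all $j\le k$, then $R_k\le\rho^{k+1-M}r_0$. Hence (2) follows by induction.

*Convergence of the iterates.* Suppose the method does not stop. For large $k$ we have $r_k\le\gamma$, so the claim gives

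$$A_k(x^{k+1})=0,\qquad\|x^{k+1}-x^k\|\le Lr_k\le L\rho^kr_0 .$$

Since $X$ is complete, $(x^k)$ converges to some $x^*$, and $f(x^*)=0$ by continuity. For large $k$, both $x^{k+1}$ and $x^*$ lie in $x^k+\delta\mathbb B_X$, so (H2) yields

$$\|x^{k+1}-x^*\|\le L\|A_k(x^{k+1})-A_k(x^*)\|=L\|A_k(x^*)-f(x^*)\|.$$

As $x^k$ and $x^*$ are distinct points of $X_0$, the right side is at most $L\Delta(\|x^k-x^*\|)=o(\|x^k-x^*\|)$. Under the additional assumption it is at most $cL\|x^k-x^*\|^2$ for large $k$. □

The residuals also converge Q-superlinearly, without the Lipschitz assumption on $f$ that Ralph uses for this purpose. For large $k$ we have $0<\|x^{k+1}-x^k\|\le Lr_k$, so (1) gives

$$r_{k+1}=\|f(x^{k+1})-A_k(x^{k+1})\|\le\Delta(\|x^{k+1}-x^k\|)=o(r_k).$$

REMARKS ON THE STATEMENT.

*The test at $t=0$.* We count $t=0$ as acceptable, as the original algorithm tacitly requires. Otherwise the strict inequality (NmD) would fail at $t=0$ in the first iteration, and (a) would allow $T_0=0$. The proof is unchanged if (NmD) is written with $\le$.

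*The value at the base point.* Requiring $\mathcal A(x)(x)=f(x)$ in Definition 1 costs nothing under the hypotheses of the theorem. Let $g:V_x\to U_x$ be the inverse in (H2), and let $u\to x$ with $u\ne x$. Then $\mathcal A(x)(u)\to f(x)$, so $u=g(\mathcal A(x)(u))\to g(f(x))$. Hence $g(f(x))=x$, which is the required identity.

*The linear rate.* The original statement displays (2) with $\rho$ in place of $\rho^M$. Both of the resulting bounds on the residual, $r_k\le\rho R_{k-1}$ and $r_k\le\rho^kr_0$, follow from (2). The intermediate inequality $\rho R_{k-1}\le\rho^kr_0$ is false for $M\ge2$ and $k=2$, since then $R_1\ge r_0$. The exponent $M$ corrects it.
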